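# A halfspace-relaxation projection method with O(n log(1/ε)) oracle complexity for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The split feasibility problem (SFP) asks for $x\in C\subseteq\mathbb R^n$ with $Ax\in Q\subseteq\mathbb R^m$. We take $C$ and $Q$ to be sublevel sets of finite convex functions, and assume only that the residual, the largest constraint violation, attains its minimum. We give a method that projects the current iterate onto a halfspace, evaluates the residual and one subgradient there, and then accepts or rejects the projected point. The residual comes within $\varepsilon$ of its minimum in $O(n\log(1/\varepsilon))$ iterations, and the iterates converge to a minimizer, whether or not the SFP is feasible. In the feasible case they are Fejér monotone. At high accuracy, no deterministic method has a better order of oracle complexity. Finding the halfspace requires a centroid. A closed-form variant uses $O(n^2\log(1/\varepsilon))$ iterations with $O(n^2)$ amortized operations each.

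*Keywords:* Split feasibility problem; Halfspace relaxation; Infeasible case; Fejér monotonicity; Oracle complexity

## 1. Introduction

Planning a course of intensity-modulated radiation therapy means finding deliverable beamlet intensities whose dose meets a prescription. The dose depends linearly on the intensities, so the task can be modeled as a split feasibility problem [6]. Prescriptions often conflict, and the planner does not know beforehand whether they can be met.

Given closed convex sets $C\subseteq\mathbb R^n$, $Q\subseteq\mathbb R^m$ and an $m\times n$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [7] seeks a point of $C$ that $A$ maps into $Q$. Byrne's CQ algorithm [4] solves it with projections onto $C$ and $Q$. Yang [22] replaced these sets by the subgradient halfspaces of Fukushima [12]. In [21], Qu and Xiu used a single halfspace to produce a trial point, followed by a correction. They proved that, for a feasible SFP, their iterates are Fejér monotone (the distance to every solution is nonincreasing) and converge. They left the infeasible case open.

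Subgradient projections for inconsistent problems were studied in [3], using steering parameters or controlled relaxation. Even for consistent problems, speed is a difficulty. The general bounds for subgradient projection methods, with or without memory, are of order $\varepsilon^{-2}$ [10,14,20], and the classical relaxation method is not polynomial [13]. The linear rates in [5,10] require regularity and depend on its constant. The situation for proximal bundle methods is similar [11].

By contrast, the center-of-gravity method [15,19] needs $O(n\log(1/\varepsilon))$ subgradients, and the ellipsoid method needs $O(n^2\log(1/\varepsilon))$ [17]. These methods start from a bounded region known to contain a solution, and their iterates need not be Fejér monotone.

In this paper we show that a halfspace-relaxation method can match the center-of-gravity rate and also handle the infeasible case. Provided that the residual attains its minimum, the method has the following features.

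1. It reaches accuracy $\varepsilon$ in the residual after $O(n\log(2GR/\varepsilon))$ oracle calls. Here $G$ is a local Lipschitz constant and $R$ an initial distance, both defined in Section 2. No error bound is assumed, and $G$, $R$, $\varepsilon$ and $\|A\|$ need not be known.
2. This bound is optimal among deterministic methods, up to a constant factor, when $GR/\varepsilon\ge16n$.
3. The iterates converge to a point of least residual. The method need not be told whether the SFP is feasible.
4. If the SFP is feasible, each trial point is the projection of the current iterate onto a halfspace containing all solutions. A two-stage version has Fejér monotone iterates in the infeasible case too.

The rate in (1) is classical by itself. What is new, to our knowledge, is that it is attained together with (3) and (4). Our answer to the question of [21] is thus a new method rather than an analysis of their iteration.

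The main idea is to replace the minimizer of a proximal bundle subproblem by the centroid of a Gibbs density. A cut through this centroid removes a fixed fraction of the mass. At a suitable temperature, the centroid is also a projection onto a valid halfspace, and moving the proximal center undoes the progress of only $O(n)$ cuts. Proximal terms were combined with analytic centers in [18], and Gibbs means were compared with proximal points in [9].

Section 2 reformulates the SFP and Section 3 studies the centroid. Section 4 gives the algorithm and its convergence. Section 5 proves the lower bound, and Section 6 gives the closed-form variant.

## 2. A reformulation for the SFP

Let $C=\{x: c(x)\le0\}$ and $Q=\{y:q(y)\le0\}$, where $c$ and $q$ are finite convex functions. Define the residual
$$h(x)=\max\{0,\;c(x),\;q(Ax)\}.\tag{1}$$
Its zeros are the solutions of the SFP. If there are none, its minimizers are the points of least maximal violation. A value and a subgradient of $h$ cost one product with $A$ and at most one with $A^T$, besides the evaluation of $c$ and $q$.

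From now on $h$ may be any nonnegative convex function on $\mathbb R^n$ that satisfies the following conditions.

**(H1)** The set $S=\operatorname{argmin}h$ is nonempty. We write $h^*=\min h$ and call $h^*=0$ the *feasible case*.

**(H2)** At any $x$, an oracle returns $h(x)$ and one $g\in\partial h(x)$.

Fix a starting point $x^0$ with subgradient $g^0$. We assume $h(x^0)>0$ and $g^0\ne0$, since otherwise $x^0\in S$. Put
$$R=\max\{\operatorname{dist}(x^0,S),\;h(x^0)/\|g^0\|\},$$
and let $G$ be a Lipschitz constant of $h$ on the ball of radius $3R$ about $x^0$. Then $\|g^0\|\le G$ and $h(x^0)\le GR$. In the feasible case, the subgradient inequality gives $R=\operatorname{dist}(x^0,S)$. In Sections 3–6, constants in $O(\cdot)$ are absolute.

**Remark 2.1.** The formulation in [21] minimizes $\varphi(x,y)=\frac12\|y-Ax\|^2$ over $C\times Q$. Suppose it has a solution, with value $\varphi^*$, and a multiplier $\mu\ge0$ such that $\varphi+\mu\max\{c,q\}\ge\varphi^*$ everywhere. For $\rho>\mu$, consider
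$$h_\rho(x,y)=\varphi(x,y)+\rho\max\{0,c(x),q(y)\}.$$
We have $h_\rho\ge\varphi^*+(\rho-\mu)\max\{0,c,q\}$, so the minimizers of $h_\rho$ are exactly the least-squares solutions. Given such a $\rho$, our results apply to $h_\rho$ in dimension $n+m$.

## 3. Some results on centroids and relaxed projection

We use the following form of Grünbaum's inequality.

**Lemma 3.1** [16]. *Under a log-concave probability density, every closed halfspace containing the centroid has probability at least $1/e$.*

Consider a triple $(f,x,\lambda)$, where $f$ is a finite convex function on $\mathbb R^n$, $x\in\mathbb R^n$ and $\lambda>0$. Define
$$F(v)=f(v)+\frac{\|v-x\|^2}{2\lambda},\qquad u=\operatorname{argmin}F,\qquad F_*=F(u),\qquad D=f(x)-F_*\ge0.$$
If $D=0$, then $x$ minimizes $f$. For $D>0$, set
$$\kappa=4(n+1),\qquad \beta=\frac\kappa D,\qquad Z=\int e^{-\beta(F(v)-F_*)}\,dv,\qquad \Phi=ZD^\kappa .$$
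Let $V$ be a random vector with density $Z^{-1}e^{-\beta(F-F_*)}$, and put
$$\bar x=\mathbb EV,\qquad s=\mathbb Ef(V)+1/\beta .\tag{2}$$
We assume $D>0$ throughout this section.

**Lemma 3.2.** *For $0<t\le1$ and $z\in\mathbb R^n$,*

(a) $\displaystyle\int e^{-t\beta(F-F_*)}\le t^{-n}Z$;

(b) $\displaystyle\mathbb EF(V)+\frac{\mathbb E\|V-z\|^2}{2\lambda}\le F(z)+\frac n\beta$.

**Proof.** Strong convexity gives
$$F(z+t(v-z))\le tF(v)+(1-t)F(z)-\frac{t(1-t)}{2\lambda}\|v-z\|^2,$$
and a change of variables gives $\int e^{-\beta F(z+t(v-z))}dv=t^{-n}\int e^{-\beta F}$. Taking $z=u$ proves (a). For general $z$ we obtain
$$t^{-n}\ge\mathbb E\exp\Big(\beta(1-t)\Big[F(V)-F(z)+\frac{t\|V-z\|^2}{2\lambda}\Big]\Big).$$
Apply Jensen's inequality, take logarithms, divide by $\beta(1-t)$ and let $t\uparrow1$. This proves (b). □

The next proposition identifies $\bar x$ as a halfspace projection.

**Proposition 3.1.** *The affine function*
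$$\ell(z)=s-\frac D4+\frac1\lambda\langle x-\bar x,\,z-\bar x\rangle\tag{3}$$
*satisfies $\ell\le f$, and $\bar x$ is the projection of $x$ onto the halfspace $\{z:\ell(z)\le\ell(\bar x)\}$. Moreover,*
$$\|x-u\|^2\le2\lambda D,\qquad\|\bar x-u\|^2\le\lambda D/4,\qquad\|\bar x-x\|^2\le4\lambda D,\tag{4}$$
$$f(x)-3D\le s\le f(x)-3D/4 .\tag{5}$$

**Proof.** Apply Jensen's inequality to both squared norms on the left of Lemma 3.2(b), and use
$$\|\bar x-x\|^2+\|\bar x-z\|^2-\|x-z\|^2=2\langle x-\bar x,z-\bar x\rangle.\tag{6}$$
Since $(n+1)/\beta=D/4$, the result is $\ell(z)\le f(z)$.

Next, $F(v)-F_*\ge\|v-u\|^2/(2\lambda)$. At $v=x$ this gives the first bound in (4). Combined with Lemma 3.2(b) at $z=u$, it gives $\mathbb E\|V-u\|^2\le\lambda n/\beta$, and hence the second bound. The third follows from $\sqrt2+\frac12<2$.

Lemma 3.2(b) at $z=u$ also gives $s\le\mathbb EF(V)+1/\beta\le F_*+D/4$. On the other hand,
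$$s\ge f(\bar x)\ge F_*-\frac{\|\bar x-x\|^2}{2\lambda}\ge f(x)-3D .$$
This proves (5). In particular $f(\bar x)<f(x)$, so $\bar x\ne x$. The stated halfspace is $\{z:\langle x-\bar x,z-\bar x\rangle\le0\}$, and $x$ projects onto it at $\bar x$. □

We now follow $\Phi$ through two changes of the triple. A superscript $+$ marks the quantities of the new triple.

**Proposition 3.2.** *Let $l$ be affine, with $l(\bar x)\ge s$ and $l(x)\le f(x)$. The triple $(\max\{f,l\},x,\lambda)$ has $D^+\le D$. If $D^+>0$, then $\Phi^+\le(1-1/e)\Phi$.*

**Proof.** Since $f^+(x)=f(x)$, we have $D-D^+=F^+_*-F_*\ge0$.

Give the epigraph $\{(v,t):t\ge f(v)\}$ the log-concave density proportional to
$$\exp\big(-\beta(t+\|v-x\|^2/(2\lambda))\big).$$
Its centroid is $(\bar x,s)$, which lies in $\{t\le l(v)\}$. By Lemma 3.1, the epigraph of $f^+$ has probability at most $1-1/e$. Integrating out $t$ gives
$$\int e^{-\beta(F^+-F_*)}\le(1-1/e)Z.$$
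Since $\beta^+\ge\beta$, it follows that
$$Z^+\le\int e^{-\beta(F^+-F^+_*)}\le(1-1/e)\,e^{\kappa(1-D^+/D)}Z\le(1-1/e)(D/D^+)^\kappa Z.\qquad\square$$

**Proposition 3.3.** *Let $f^+\ge f$ be finite and convex with $f^+(\bar x)\le s$, and let $0<\lambda^+\le2\lambda$. The triple $(f^+,\bar x,\lambda^+)$ satisfies:*

(a) $D^+\le11D$;

(b) $D^+\le D/2$ *if* $\lambda^+=\lambda/8$;

(c) $\Phi^+\le88^n(11e)^\kappa\,\Phi$ *if* $D^+>0$.

**Proof.** The vector $p=(x-u)/\lambda$ belongs to $\partial f(u)$. For given $v$, put
$$a=\|v-u\|/\sqrt\lambda,\qquad b=f(v)-f(u)-\langle p,v-u\rangle\ge0,$$
so that $F(v)-F_*=b+a^2/2$. By (4),
$$f(u)\ge F_*-D,\qquad|\langle p,v-u\rangle|\le a\sqrt{2D}\le a^2/16+8D,$$
$$\frac{\|v-\bar x\|^2}{2\lambda^+}\ge\frac{\frac12\|v-u\|^2-\|\bar x-u\|^2}{4\lambda}\ge\frac{a^2}8-\frac D{16}.$$
Combining these estimates, we get
$$F^+(v)\ge F_*-10D+\tfrac18(F(v)-F_*).$$
Also $F^+_*\le f^+(\bar x)\le s\le F_*+D$. These two inequalities give (a), as well as
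$$F^+-F^+_*\ge\tfrac18(F-F_*)-11D.$$
By (a), $\beta^+\ge\beta/11$, so Lemma 3.2(a) yields
$$Z^+\le e^\kappa\int e^{-(\beta/88)(F-F_*)}\le e^\kappa88^nZ .$$
Together with (a), this proves (c).

For (b), use $f^+\ge\ell$ and (4):
$$D^+\le f^+(\bar x)-\ell(\bar x)+\frac{\lambda^+}2\,\frac{\|x-\bar x\|^2}{\lambda^2}\le\frac D4+\frac D4.\qquad\square$$

## 4. A new algorithm and its convergence

**Algorithm 1.** Choose $\theta\in(0,1/8]$, for example $\theta=1/8$. Set
$$f_0(v)=h(x^0)+\langle g^0,v-x^0\rangle,\qquad\lambda_0=2\theta h(x^0)/\|g^0\|^2 .$$
For $k=0,1,\dots$, compute $D_k$ for the triple $(f_k,x^k,\lambda_k)$, and stop if $D_k=0$. Otherwise compute $(\bar x^k,s_k)$ by (2). Call the oracle at $\bar x^k$, obtaining $\bar g^k\in\partial h(\bar x^k)$, and set
$$f_{k+1}(v)=\max\{f_k(v),\;h(\bar x^k)+\langle\bar g^k,v-\bar x^k\rangle\}.$$

*Null step.* If $h(\bar x^k)\ge s_k$, set $x^{k+1}=x^k$ and $\lambda_{k+1}=\lambda_k$.

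*Serious step.* Otherwise set $x^{k+1}=\bar x^k$ and
$$\lambda_{k+1}=\begin{cases}2\lambda_k,&\text{if }11D_k\le\theta h(\bar x^k),\\ \lambda_k/8,&\text{otherwise.}\end{cases}$$

By construction, $f_k\le h$ and $f_k(x^k)=h(x^k)$. Hence $x^k\in S$ if the algorithm stops, and we then extend the sequence by repeating $x^k$. Proposition 3.2 applies to each null step and Proposition 3.3 to each serious step.

**Theorem 4.1.** *Assume* (H1) *and* (H2). *There is an absolute constant $K$ such that Algorithm 1 has the following properties.*

(i) *The sequence $\{h(x^k)\}$ is nonincreasing, and for all $k$,*
$$h(x^k)-h^*\le2GR\exp\Big(-\frac{\theta k}{Kn}\Big).$$

(ii) *The sequence $\{x^k\}$ converges to a point of $S$.*

(iii) *In the feasible case, $\bar x^k$ is the projection of $x^k$ onto a halfspace containing $S$. For every $z\in S$ and $j>k$,*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\|x^{k+1}-x^k\|^2,\qquad\|\bar x^j-z\|\le(1+8\theta)\|\bar x^k-z\| .$$

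**Proof.** Write $e_k=h(x^k)-h^*$, and let $\ell_k$ be the function (3) at iteration $k$. By (5), every serious step satisfies
$$e_k-e_{k+1}\ge3D_k/4 .\tag{7}$$
In particular, $\{h(x^k)\}$ is nonincreasing.

First we show by induction that
$$D_k\le\theta h(x^k).\tag{8}$$
Equality holds for $k=0$. If (8) holds at $k$, then (3), (5) and $\theta\le1/8$ give
$$h(\bar x^k)\ge\ell_k(\bar x^k)\ge h(x^k)-4D_k\ge h(x^k)/2 .\tag{9}$$
A null step preserves (8) because $D_{k+1}\le D_k$. A serious step that doubles $\lambda$ preserves it by Proposition 3.3(a). One that reduces $\lambda$ preserves it by Proposition 3.3(b) and (9).

We can now prove (iii). If $h^*=0$ and $z\in S$, then $\ell_k(z)\le0$. By (9), (8) and (4),
$$\langle x^k-\bar x^k,z-\bar x^k\rangle\le-\lambda_k\ell_k(\bar x^k)\le-\frac{\lambda_kD_k}{2\theta}\le-\frac{\|x^k-\bar x^k\|^2}{8\theta}.$$
So the halfspace of Proposition 3.1 contains $S$, and (6) gives the first inequality in (iii). The Cauchy–Schwarz inequality gives $\|x^k-\bar x^k\|\le8\theta\|\bar x^k-z\|$. Hence
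$$\|\bar x^j-z\|\le\|x^j-z\|\le\|x^k-z\|\le(1+8\theta)\|\bar x^k-z\| .$$

We return to the general case. For $z\in S$, define
$$E_k(z)=\|x^k-z\|^2+\lambda_ke_k .$$
Null steps leave this quantity unchanged. At a serious step, (6), $\ell_k(z)\le h^*$ and $s_k>h(x^{k+1})$ give
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\lambda_ke_{k+1}+\lambda_kD_k/2 .$$
By (7), $D_k/2\le2e_k/3$. Since $\lambda_{k+1}\le2\lambda_k$, every serious step satisfies
$$E_{k+1}(z)\le E_k(z)-\lambda_ke_k/3 .\tag{10}$$
Let $z^*$ be the point of $S$ nearest to $x^0$. We have $\lambda_0e_0\le2\theta R^2$, and therefore
$$\|x^k-z^*\|^2+\lambda_ke_k\le2R^2\quad\text{for all }k.\tag{11}$$

To prove (i), fix $k$ with $\varepsilon:=e_k>0$, and put $L=\log(2GR/\varepsilon)\ge\log2$. We must show that $k=O(nL/\theta)$. Suppose that $J$ of the first $k$ steps are serious, and that $J_1$ of these reduce $\lambda$.

If step $j$ reduces $\lambda$, then $11D_j>\theta h(x^{j+1})$. So (7) gives $h(x^j)\ge(1+\theta/15)h(x^{j+1})$. Since $h(x^0)/h(x^k)\le GR/\varepsilon$, we get $J_1=O(L/\theta)$. Furthermore,
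$$\lambda_k=2^{J-4J_1}\lambda_0,\qquad\lambda_0\ge2\theta\varepsilon/G^2,\qquad\lambda_k\le2R^2/\varepsilon .$$
It follows that
$$J=O(L/\theta).\tag{12}$$

Next we bound $D_k$ from below. By (11), $t=\lambda_k\varepsilon/(2R^2)$ is at most $1$. Evaluating $F_k$ at $x^k+t(z^*-x^k)$ and using $f_k\le h$, we obtain
$$D_k\ge t\varepsilon-\frac{t^2R^2}{\lambda_k}=\frac{\lambda_k\varepsilon^2}{4R^2}.$$
As $\lambda_k\ge8^{-J_1}\lambda_0$, this gives
$$\log(GR/D_k)=O(L/\theta).\tag{13}$$

It remains to count the null steps. Since $f_0$ is affine, $Z_0$ is a Gaussian integral:
$$Z_0=(2\pi\lambda_0D_0/\kappa)^{n/2}\le(R/\sqrt n)^n .$$
Also $D_0\le GR$.

For a lower bound on $Z_k$, consider the ball of radius $D_k/G$ about $x^k$. By (8), this radius is at most $R/8$. By (11), the ball lies within distance $3R$ of $x^0$. The model $f_k$ dominates the linearization at $x^k$, so $D_k\le\lambda_kG^2/2$. On the ball we therefore have
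$$F_k(v)-\min F_k\le D_k+G\|v-x^k\|+\frac{\|v-x^k\|^2}{2\lambda_k}\le3D_k .$$
The ball contains a cube of side $2D_k/(G\sqrt n)$, so $Z_k\ge e^{-3\kappa}(D_k/(G\sqrt n))^n$. Thus
$$\Phi_0/\Phi_k\le e^{3\kappa}(GR/D_k)^{n+\kappa}.$$
On the other hand, Propositions 3.2 and 3.3 give
$$\Phi_k\le(1-1/e)^{k-J}\big(88^n(11e)^\kappa\big)^J\Phi_0 .$$
Taking logarithms and using (12) and (13), we get $k=O(nL/\theta)$. This proves (i).

Finally we prove (ii). If there are finitely many serious steps, then $\{x^k\}$ is eventually constant, and its last value lies in $S$ by (i). Otherwise (10) implies $\lambda_ke_k\to0$. Since $E_k(z)$ is monotone, $\|x^k-z\|$ converges for every $z\in S$. By (11) and (i), the sequence has an accumulation point in $S$. Taking that point as $z$ shows that the whole sequence converges to it. □

In the infeasible case, the monotone quantity in Algorithm 1 is $E_k(z)$ rather than the distance to $z$. We can recover exact Fejér monotonicity by using values already attained as target levels.

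**Algorithm 1′.** Run Algorithm 1 with $\theta=1/8$ as an auxiliary process, and keep a second point $v$, initially $x^0$. At stage $i=0,1,\dots$, advance the auxiliary process to iteration $2^i$ and put $\tau_i=h(x^{2^i})$. If $h(v)>\tau_i$, update $v$ by $2^i$ iterations of Algorithm 1, again with $\theta=1/8$, applied to $\max\{h-\tau_i,0\}$ and started afresh at $v$.

Let $G'$ be a Lipschitz constant of $h$ on the ball of radius $5R$ about $x^0$.

**Corollary 4.1.** *Assume* (H1) *and* (H2). *In Algorithm 1′, every move of $v$ is a projection onto a halfspace containing $S$, and $v$ converges to a point of $S$. For $0<\varepsilon\le G'R$, we have $h(v)-h^*\le\varepsilon$ after $O(n\log(2G'R/\varepsilon))$ oracle calls in total.*

**Proof.** The zero set of $\max\{h-\tau_i,0\}$ contains $S$, so Theorem 4.1(iii) gives the first assertion. In particular $\|v-z^*\|\le R$. Each stage therefore has initial distance at most $R$, and $G'$ serves as its Lipschitz constant.

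Suppose $2^i\ge8Kn\log(4G'R/\varepsilon)$. Applying Theorem 4.1(i) twice gives $\tau_i\le h^*+\varepsilon/2$ and, at the end of stage $i$, $h(v)\le\tau_i+\varepsilon/2$. Stages $0,\dots,i$ use $O(2^i)$ calls, and $h(v)$ never increases. A Fejér monotone sequence with an accumulation point in $S$ converges. □

**Remark 4.1.** Fejér monotonicity bounds the distance from $v$ to its limit by $2\operatorname{dist}(v,S)$. Suppose that $\operatorname{dist}(x,S)\le\Gamma(h(x)-h^*)^\gamma$ within distance $2R$ of $x^0$. Then the points themselves converge R-linearly, with factor $\exp(-\gamma/O(n))$ per oracle call, independent of $\Gamma$. By the Łojasiewicz inequality, such $\Gamma,\gamma>0$ exist whenever $c$ and $q$ are semialgebraic and (H1) holds. In the feasible case, the same conclusion holds for Algorithm 1 with $\theta=1/8$.

## 5. Optimality of the complexity bound

Lower bounds of order $n\log(1/\varepsilon)$ are due to Nemirovski and Yudin [17]. We include a version of their resisting-oracle argument to show that the bound persists when $h^*=0$ is known.

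**Theorem 5.1.** *Let $G,R,\varepsilon>0$ with $GR/\varepsilon\ge16n$. Consider any deterministic method that accesses $h$ only through* (H2). *There are a feasible SFP and a choice of subgradients such that:*

(a) *the residual* (1) *is $G$-Lipschitz and $\operatorname{dist}(0,S)\le R$;*

(b) *$h>\varepsilon$ at each of the first $N=\lfloor\frac n2\log_8(GR/\varepsilon)\rfloor$ points queried.*

**Proof.** After scaling, $G=1$ and $R=\sqrt n$. For each coordinate $i$ we construct numbers
$$c_{i,0}=0,\qquad c_{i,r+1}=c_{i,r}\pm\tfrac34\,4^{-r},$$
and functions
$$\varphi_{i,r}(x)=2^{-r}\big(|x_i-c_{i,r}|-4^{-r}\big).$$
The intervals $[c_{i,r}-4^{-r},c_{i,r}+4^{-r}]$ are nested.

Let $r_i$, initially $0$, be the last index constructed in coordinate $i$. Whatever signs are chosen later, every $\varphi_{i,r}$ with $r>r_i$ is bounded above by
$$\psi_i(x)=2^{-r_i-1}\big(|x_i-c_{i,r_i}|+\tfrac12\,4^{-r_i}\big).$$
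For $r=r_i+1$ this is the triangle inequality, with equality at $x$ if the new center moves away from $x_i$. For $r\ge r_i+2$, nesting gives $\varphi_{i,r}(x)\le2^{-r_i-2}(|x_i-c_{i,r_i}|+4^{-r_i})\le\psi_i(x)$.

At a query $x$, choose $i$ maximizing $\psi_i(x)$, and construct one more center in that coordinate, moving away from $x_i$. Answer with the value and a subgradient of the maximum of all functions constructed so far. This value is at least $\max_i\psi_i(x)$, so no later function exceeds it at $x$.

After $N$ queries, let $c$ be the maximum of all functions constructed, and take $q\equiv0$. Every answer is valid for $h=\max\{0,c\}$. This function is $1$-Lipschitz and vanishes on a nonempty box in $[-1,1]^n$.

Before each query, some $r_i$ was smaller than $N/n$. Each answer therefore exceeded
$$\tfrac14\,8^{-N/n}\ge\tfrac14(\varepsilon/\sqrt n)^{1/2}\ge\varepsilon ,$$
where the last inequality uses $\sqrt n/\varepsilon\ge16n$. □

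## 6. A closed-form variant

The centroid (2) is expensive, although such centroids can be approximated by sampling [1]. We now remove it, at the price of a factor $n$ in the number of oracle calls. The determinant argument follows the rescaling methods of [8]. Here the matrix only selects a halfspace, and every projection remains Euclidean.

For a symmetric matrix $M\succeq I$, write $\|v\|_M=\langle Mv,v\rangle^{1/2}$ and $\|g\|_M^*=\langle g,M^{-1}g\rangle^{1/2}$.

**Algorithm 2** (feasible case). Let $w=1/(1000n)$. Start with
$$x=x^0,\qquad M=I,\qquad r=\frac{g^0}{4\|g^0\|},\qquad B=\frac{h(x^0)}{4\|g^0\|}.$$
While $h(x)>0$, put $p=M^{-1}r$ and $\bar x=x-\frac B8p$. Call the oracle at $\bar x$, obtaining $g\in\partial h(\bar x)$.

*Serious step.* If $(1+w/8)h(\bar x)\le h(x)$, replace $(x,B)$ by $(\bar x,7B/8)$.

*Null step.* Otherwise put
$$\nu=\max\{\|g\|_M^*,\,h(\bar x)/B\},\qquad a=g/\nu,\qquad d=h(\bar x)/\nu,$$
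and replace $(M,r,B)$ by $\big(M+waa^T,\;r+2wa,\;B+w(d-B/4)\big)$.

*Reset.* If now $(\|r\|^*_M)^2>1/5$, replace $(M,r,B)$ simultaneously by $\big(I+\frac1{16}(M-I),\;\frac12M^{-1}r,\;\frac12B\big)$.

**Theorem 6.1.** *Assume* (H1), (H2) *and $h^*=0$. In Algorithm 2, every $\bar x$ is the projection of $x$ onto a halfspace containing $S$. The iterates converge to a point of $S$, and*
$$h(x^k)\le2GR\exp\big(-k/(K'n^2)\big)$$
*for an absolute constant $K'$. Besides its oracle call, an iteration costs $O(n^2)$ amortized arithmetic operations.*

**Proof.** We show that every operation preserves $B>0$, $\|r\|_M^*\le1/2$ and
$$\langle r,z-x\rangle+\|(M-I)(z-x)\|_M^*+B\le0\qquad\text{for all }z\in S.\tag{14}$$
Initially, (14) is the subgradient inequality.

Since $p=r-(M-I)p$ and $\|p\|\le\|p\|_M=\|r\|_M^*\le1/2$, inequality (14) implies
$$\langle p,z-x\rangle+\tfrac12\|(M-I)(z-x)\|_M^*+B\le0 .\tag{15}$$
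Hence $\langle p,z-\bar x\rangle\le-B+B/32<0$. This proves the projection property and thus Fejér monotonicity. It also follows from (15) that $B\le R/2$.

At a serious step, $\|(M-I)p\|_M^*\le\|p\|_M$. Moving $x$ therefore increases the first two terms of (14) by at most $\frac B8(\frac14+\frac12)$ in total. The reduction of $B$ compensates for this.

At a null step,
$$\tfrac B8\langle g,p\rangle=\langle g,x-\bar x\rangle\le h(x)-h(\bar x)<\tfrac w8h(\bar x),$$
so $\langle a,p\rangle\le w$. Since $\|a\|_M^*\le1$ and $M$ increases, $(\|r\|_M^*)^2$ grows by at most $8w^2$. It was at most $1/5$, so it stays below $1/4$.

For $z\in S$, the number $\xi=\langle a,z-x\rangle$ satisfies $\xi\le-d+B/16$. The first two terms of (14) thus increase by at most
$$w(2\xi+|\xi|)=w(\xi+2\max\{\xi,0\})\le w(B/4-d).$$
The change in $B$ compensates for this, and $B$ stays positive.

At a reset, the new matrix satisfies $M^+\succeq M/16$, so
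$$\|(M^+-I)v\|^*_{M^+}\le\tfrac14\|(M-I)v\|_M^* .$$
Halving (15) gives the new (14). Moreover, $\|r^+\|^*_{M^+}\le\|r^+\|\le1/4$.

Now let $\varepsilon=h(x^k)>0$ and $L=\log(2GR/\varepsilon)$. Suppose that the first $k$ iterations consist of $J$ serious steps and $N$ null steps. The acceptance test gives $J=O(nL)$.

Consider $\Psi=\log(B\det M)$. At a null step, either $\|a\|_M^*=1$ or $d=B$. So $B\det M$ is multiplied by at least
$$\min\{(1+w)(1-w/4),\;1+3w/4\}\ge1+w/2 .$$
A serious step lowers $\Psi$ by $\log(8/7)$, and a reset lowers it by at most $(4n+1)\log2\le3.5n$. Each reset requires $(\|r\|_M^*)^2$ to rise from at most $1/16$ to above $1/5$, so there are at most $60w^2N$ resets. Altogether,
$$\Psi-\Psi_0\ge0.49wN-210nw^2N-J\ge wN/4-J .$$

For an upper bound, note that $h(\bar x)\ge\varepsilon/2$ at null steps, so $\|a\|\le GB/h(\bar x)\le GR/\varepsilon$. Resets do not increase the trace of $M$. With $t=wN/n$, the arithmetic–geometric mean inequality gives
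$$\log\det M\le n\log\big(1+t(GR/\varepsilon)^2\big).$$
Also $B/B_0\le2GR/\varepsilon$. Comparing the two bounds on $\Psi$ yields $t/4\le\log(1+t)+O(L)$. Hence $t=O(L)$ and $k=O(n^2L)$.

Convergence follows from Fejér monotonicity and $h(x^k)\to0$. Finally, $M^{-1}$ is updated by the Sherman–Morrison formula at null steps. It is recomputed in $O(n^3)$ operations at each of the $O(N/n^2)$ resets. □

**Corollary 6.1.** *Assume* (H1) *and* (H2), *with $h^*$ unknown. The conclusions of Corollary 4.1 hold, with $n^2$ in place of $n$, for a method using $O(n^2)$ amortized operations per oracle call.*

**Proof.** Let $\rho_0=h(x^0)/\|g^0\|$ and $t_i=2^i/(4n(n+1))$. At stage $i$, run $2^i$ steps of the central-cut ellipsoid method from the ball of radius $\rho_0e^{t_i}$ about $x^0$. Let $\tau_i$ be the least value found. Update $v$ as in Algorithm 1′, using Algorithm 2.

An ellipsoid step multiplies the volume by at most $e^{-1/(2(n+1))}$, and discards no point whose value is below that at the center [2].

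We may assume $\varepsilon<h(x^0)$, so that $\varepsilon/G'\le\rho_0\le R$. Let $t_i\ge\log(4G'R/\varepsilon)$. The initial ball then contains the ball of radius $\varepsilon/(2G')$ about $z^*$. The final ellipsoid cannot contain it, because its volume is at most that of a ball of radius $\rho_0e^{-t_i}\le\varepsilon/(4G')$. Hence $\tau_i\le h^*+\varepsilon/2$. The proof of Corollary 4.1 now applies, with Theorem 6.1 for the updates of $v$. □

## 7. Concluding remarks

If the residual attains its minimum, halfspace relaxation can reduce it at the optimal high-accuracy rate while the whole sequence converges, whether or not the SFP is feasible.

The analysis assumes exact arithmetic and exact centroids. The constants have not been optimized, and we have not tested the methods numerically. In the infeasible case the limit minimizes the chosen residual. To reach the least-squares solutions of [21], we need the multiplier bound of Remark 2.1.

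We leave two questions unanswered. The first is whether the optimal rate can be attained by a projection method with closed-form steps. The second is whether it can be attained in the feasible case when the rejected trial points must also be exactly Fejér monotone. Theorem 4.1 gives this only up to the factor $1+8\theta$, at a cost proportional to $1/\theta$.

## References

[1] D. Bertsimas, S. Vempala, Solving convex programs by random walks, J. ACM 51 (2004) 540–556.

[2] R.G. Bland, D. Goldfarb, M.J. Todd, The ellipsoid method: a survey, Oper. Res. 29 (1981) 1039–1091.

[3] D. Butnariu, Y. Censor, P. Gurfil, E. Hadar, On the behavior of subgradient projections methods for convex feasibility problems in Euclidean spaces, arXiv:0804.3647.

[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002) 441–453.

[5] A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, arXiv:1812.07450.

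[6] Y. Censor, T. Bortfeld, B. Martin, A. Trofimov, A unified approach for inversion problems in intensity-modulated radiation therapy, Phys. Med. Biol. 51 (2006) 2353–2365.

[7] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[8] D. Dadush, L.A. Végh, G. Zambelli, Rescaling algorithms for linear conic feasibility, arXiv:1611.06427.

[9] J. Darbon, G.P. Langlois, On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations, J. Math. Imaging Vision 63 (2021) 821–854.

[10] N. Devanathan, S. Boyd, Polyak minorant method for convex optimization, arXiv:2310.07922.

[11] M. Díaz, B. Grimmer, Optimal convergence rates for the proximal bundle method, SIAM J. Optim. 33 (2023) 424–454.

[12] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986) 58–70.

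[13] J.-L. Goffin, On the non-polynomiality of the relaxation method for systems of linear inequalities, Math. Program. 22 (1982) 93–103.

[14] K.C. Kiwiel, The efficiency of subgradient projection methods for convex optimization, Part I: General level methods, SIAM J. Control Optim. 34 (1996) 660–676.

[15] A.Yu. Levin, On an algorithm for the minimization of convex functions, Soviet Math. Dokl. 6 (1965) 286–290.

[16] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.

[17] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] Yu. Nesterov, J.-Ph. Vial, Homogeneous analytic center cutting plane methods for convex problems and variational inequalities, SIAM J. Optim. 9 (1999) 707–728.

[19] D.J. Newman, Location of the maximum on unimodal surfaces, J. ACM 12 (1965) 395–398.

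[20] B.T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9 (3) (1969) 14–29.

[21] B. Qu, N. Xiu, A new halfspace-relaxation projection method for the split feasibility problem, Linear Algebra Appl. 428 (2008) 1218–1229.

[22] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Problems 20 (2004) 1261–1266.
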